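# On the Expressive Power of EGNN on Sparse Graphs: One Vector Channel and Exactly $d$ Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sverdlov and Dym proved that equivariant message passing identifies every generic connected geometric graph in $\mathbb R^d$. For graphs with at most $N$ nodes, their architecture uses $d+1$ layers and $2Nd+1$ vector channels. We show that the original EGNN, which keeps one vector per node and reads it only through edge lengths, has the same guarantee. For $d\ge2$, exactly $d$ layers are necessary and sufficient. More generally, an EGNN with $T\ge2$ layers can be generically complete on $k$-th powers of connected graphs if and only if $kT\ge d$. The proof extends the stress criterion for global rigidity to frameworks whose points move. We also show that at depth $d$, the separation achieved by any EGNN is exponentially weak on random stars.

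## 1 Introduction

A message-passing network on a sparse geometric graph must infer a global shape from local measurements. Sverdlov and Dym (2025) determined when this is possible for generic node positions. Networks with invariant features (I-GGNNs) need a generically globally rigid graph, while networks with equivariant features (E-GGNNs) need only a connected graph.

They give two ways to handle a connected graph. One is to pass to its $(d+1)$-st power and apply one invariant layer. The other is to apply $d+1$ layers of EGenNet, an architecture with $2Nd+1$ vector channels.

EGenNet is modeled on the widely used EGNN of Satorras et al. (2021), which is far more restricted. An EGNN node stores a single vector, its current position, and overwrites it in every layer. Messages see only the current edge lengths. The argument for EGenNet relies on injective aggregation of vector features, so it does not apply to EGNN.

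**Question 1.** Is EGNN generically complete on connected graphs, and how many layers does it need?

We show that it is, and that for $d\ge2$ it needs exactly $d$ layers. In three dimensions, four layers and $6N+1$ vector channels are replaced by three layers and one vector channel.

There is almost no slack at this depth. On a tree with $n$ nodes, the network measures $d(n-1)$ lengths. This exceeds the number of degrees of freedom by only $\binom d2$, however large the tree is.

We also find the exact trade-off between layers and graph powers. In $\mathbb R^3$ it is:

| Graph power $k$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Minimal depth $T$ | 3 | 2 | 2 | 1 |

**Question 2.** Can separation at the minimal depth be robust?

It cannot. On a random star with $m$ leaves, a depth-$d$ EGNN with bounded weights and Lipschitz layers has a competing input whose features differ by only $2^{-\Omega(m)}$.

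**Contributions.**

- We determine the depth at which EGNN becomes generically complete, for every dimension and graph power.
- We give an explicit EGNN that attains this depth. For almost every input, fixed Gaussian edge weights suffice.
- We prove an exponential lower bound on conditioning at depth $d$.

**Appendix.** Related work is in Appendix A, and complete proofs are in Appendix B.

## 2 Setup: Geometric Graphs and EGNN

**Geometric graphs.** A geometric graph is a pair $(A,X)$. Here $A$ is a simple undirected graph with $n$ nodes, edge set $E$ and neighborhoods $\mathcal N_i$, and $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$. Two geometric graphs are *isomorphic* if they differ by a relabeling and a Euclidean isometry. The power $A^k$ joins nodes whose distance in $A$ is at most $k$.

**Generic identification.** A tuple of real numbers is *generic* if it is algebraically independent over $\mathbb Q$. An invariant function $F$ *identifies* $(A,X)$ if every geometric graph with the same value of $F$ is isomorphic to $(A,X)$. The competing graph need not be generic. We say that $F$ *generically identifies* $A$ if it identifies $(A,X)$ for every generic $X$.

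**EGNN.** We use the sparse form of EGNN, omitting the constant normalization of the coordinate update. Start from $x_i^0=x_i$ and $h_i^0=0$. For $t=0,\dots,T-1$, set

$$\ell_{ij}^t=\|x_i^t-x_j^t\|^2,\qquad m_{ij}^t=\phi_e^t(h_i^t,h_j^t,\ell_{ij}^t),$$

$$x_i^{t+1}=x_i^t+\sum_{j\in\mathcal N_i}\phi_x^t(m_{ij}^t)\,(x_j^t-x_i^t),\qquad h_i^{t+1}=\phi_h^t\Big(h_i^t,\sum_{j\in\mathcal N_i}m_{ij}^t\Big).$$

The output is a function of the multiset of features $h_i^T$. We call $T$ the depth and $\phi_x^t(m_{ij}^t)$ the edge weights. Only $T-1$ coordinate updates affect the output, so depth one gives an I-GGNN.

## 3 Expressive Power of EGNN

We begin with a lower bound. It needs no assumption on the width, or even on the continuity, of the layers.

**Theorem 3.1.** *Suppose $T|E|<dn-\binom{d+1}2$. Then every EGNN of depth $T$ gives the same output on two non-isomorphic generic graphs $(A,X)$ and $(A,X')$.*

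*Proof idea.* Once the lengths in earlier layers are fixed, the next lengths are polynomials in $X$. Fixing them costs at most $|E|$ dimensions. ∎

Call $(k,T)$ *admissible* if $kT\ge d+1$, or if $kT=d$ and $T\ge2$. Our main result says that the count in Theorem 3.1 gives the correct threshold as soon as coordinates are updated.

**Theorem 3.2 (exact depth).** *If $(k,T)$ is admissible, then for every $N$ there is an EGNN of depth $T$ that generically identifies $A^k$ for all connected graphs $A$ with at most $N$ nodes. Otherwise, there is a path $A$ such that no EGNN of depth $T$ generically identifies $A^k$.*

*Proof idea.* Consider $k=1$ and $T=d$, and grow a spanning tree one leaf at a time. Give the new edge weight zero. The leaf then stays in place while its neighbor visits $d$ affinely independent points. This determines the leaf up to a reflection.

Now give the edge a small weight, so that the leaf pulls on the rest of the graph. We show that the redundant measurements detect the direction of this pull, which rules out the reflection. The main work is to show that every node, including the new leaf, keeps this ability to detect a pull. ∎

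**Corollary 3.3.** *For $d\ge2$, EGNN can be generically complete on connected graphs of any given size at depth $d$, and at no smaller depth. In $\mathbb R^3$, depth two fails on every tree with at least five nodes.*

**Additional coordinate channels.** In $\mathbb R^3$, the multi-channel EGNN of Levy et al. (2023) also needs three layers. Take a generic path on five nodes, and reflect $x_1$ in the plane through $x_2,x_3,x_4$. Only the distance $\|x_1-x_5\|$ changes. No length measured in the first two layers, in any channel, involves both endpoints.

## 4 Building a Generically Complete EGNN

Fix $N$ and functions $\psi_0,\dots,\psi_{T-2}:\mathbb R\to\mathbb R$.

**Aggregation.** In layer $0$, use the message $\big((\ell_{ij}^0)^p\big)_{p=0}^N$ and let $h_i^1$ be the sum of the messages. One coordinate of $h_i^1$ is $a_i=\sum_{j\in\mathcal N_i}\ell_{ij}^0$.

In layer $t\ge1$, use the message $\big(a_j^p\,\ell_{ij}^t\big)_{p=0}^{N-1}$ and append the sum of the messages to $h_i^t$. The edge weights are $\psi_t(\ell_{ij}^t)$.

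**Readout.** Output $\sum_i a_i^p\,(1,h_i^T)$ for $p=0,\dots,N$.

We denote this network by $F_\psi$. It has one vector channel and $TN+1$ scalar channels.

**Theorem 4.1.** *Let $(k,T)$ be admissible.*

1. *There are polynomials $\psi_t$ with rational coefficients such that $F_\psi$ generically identifies $A^k$ for all connected $A$ with at most $N$ nodes.*
2. *If $\psi_t(\ell)=e^{-\ell}$ for all $t$, then $F_\psi$ identifies $(A^k,X)$ for every such $A$ and Lebesgue almost every $X$.*

*Proof idea.* The scalar channels record the graph and all measured lengths. These lengths determine $X$ unless the positions and weights satisfy a certain polynomial equation. We avoid this equation by interpolation in part 1, and by Ax's theorem on exponentials in part 2. ∎

## 5 Conditioning at the Minimal Depth

At depth $d$, a bounded number of redundant measurements must resolve one reflection per leaf. This forces poor conditioning.

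**Theorem 5.1.** *For $d\ge2$ there are constants $c,C>0$, depending only on $d$, with the following property. Consider an EGNN of depth $d$ whose layer functions are $\Lambda$-Lipschitz and satisfy $|\phi_x^t|\le\Lambda$, where $\Lambda\ge2$. Let $(A,X)$ be a star with its center at the origin and $m\ge2$ leaves drawn independently and uniformly from the unit ball. With probability at least $1-C/m$, there is $X'$ such that:*

1. *every $(A,X'')$ isomorphic to $(A,X')$ satisfies $\max_i\|x_i''-x_i\|\ge m^{-C}$;*
2. *every node satisfies $\|h_i^d(X')-h_i^d(X)\|\le(\Lambda m)^C\,2^{-cm}$.*

*Proof idea.* The $d$ positions of the center lie in a hyperplane, and there are $2^m$ ways to reflect leaves in it. Describing those positions to exponential accuracy takes only $m/2$ bits, so many reflections give nearly the same positions. ∎

## 6 Limitations and Future Work

Our lower bounds concern EGNN, and do not cover E-GGNNs whose messages read richer invariants. Our upper bound assumes generic input, and its scalar width grows with $N$. We leave open whether depth $d+1$ allows polynomial conditioning on all connected graphs, and exactly which graphs are identified at depths between $1$ and $d$.

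## A Related Work

**Completeness.** The closest work is Sverdlov and Dym (2025). We use their notion of identification and their way of recovering a graph from distinct edge lengths. Joshi et al. (2023) observed that EGNN propagates geometry poorly along chains, and Levy et al. (2023) found empirical gains from extra channels. Cen et al. (2025) obtain complete variants of EGNN by adding canonical forms and virtual nodes. Dym et al. (2026) separate all three-dimensional point clouds with two vector features per node, using the full graph. Our results concern unmodified EGNN layers on sparse graphs.

**Rigidity.** The sufficiency of $k=d+1$ at $T=1$ is known (Cheung and Whiteley, 2005; Jordán and Tanigawa, 2022). The tangent-space argument in Appendix B.5 is due to Connelly (2005), and the shared stress kernel comes from Gortler et al. (2010). Induction by adding nodes in special position is a standard method in rigidity theory. Tabaghi et al. (2018) study distance measurements on moving points with polynomial or bandlimited trajectories. In our setting, the motion is generated by the unknown configuration itself.

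## B Proofs

### B.1 Lower bounds on depth

**Proof of Theorem 3.1.** We construct connected analytic submanifolds $\mathbb R^{n\times d}=\mathcal M_0\supseteq\dots\supseteq\mathcal M_T$. Each $\mathcal M_t$ will contain a generic point and have dimension at least $dn-t|E|$, and $\ell^0,\dots,\ell^{t-1}$ will be constant on it.

Since $\mathcal M_t$ contains a generic point, no nonzero rational polynomial vanishes identically on it. Hence almost every point of $\mathcal M_t$ is generic.

All messages before layer $t$ are constant on $\mathcal M_t$. So on $\mathcal M_t$, the positions at time $t$ are a fixed linear function of $X$, and $\ell^t$ is a polynomial map. Choose a generic point where this restricted map has maximal rank. By the constant rank theorem, a small piece of the level set through that point can serve as $\mathcal M_{t+1}$.

The output is constant on $\mathcal M_T$, whose dimension exceeds $\binom{d+1}2$. An isomorphism class is a finite union of orbits of dimension at most $\binom{d+1}2$, so it has measure zero in $\mathcal M_T$. Thus $\mathcal M_T$ contains two non-isomorphic generic points. ∎

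**Proof of necessity in Theorem 3.2.** If $kT<d$, take a path with $n=\binom{d+1}2$ nodes. Its $k$-th power has fewer than $kn$ edges, so Theorem 3.1 applies.

The remaining case is $T=1$ and $k=d$. Take a generic path with $d+2$ nodes, and reflect one endpoint in the hyperplane through the $d$ inner nodes. All edge lengths of $A^d$ are preserved, but the sum of all pairwise distances changes. ∎

### B.2 Moving frameworks

For the upper bound, we first treat the weights as free parameters. Let $w=(w^0,\dots,w^{T-2})$ with $w^t\in\mathbb R^E$. Put $M_t=I-L(w^t)$, where $L(w^t)$ is the weighted Laplacian. The positions evolve by $X^{t+1}=M_tX^t$. Define

$$p_i^t=M_0\cdots M_{t-1}e_i,\qquad b_{ij}^t=p_i^t-p_j^t.$$

Then $x_i^t=X^\top p_i^t$ and $\ell_{ij}^t=\|X^\top b_{ij}^t\|^2$. The entries of each $p_i^t$ sum to one. We write $\ell(X,w)\in\mathbb R^{T|E|}$ for the vector of all measurements.

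A *$k$-tree* is built from a $k$-clique by repeatedly adding a node joined to an existing $k$-clique. We use two standard facts (Rose, 1974). A $k$-tree with more than $k$ nodes is $k$-connected, and its construction can start from any of its $k$-cliques.

**Proposition B.1.** *Let $(k,T)$ be admissible with $k\le d+1$. Let $A$ be complete or contain a spanning $k$-tree. There is a nonzero rational polynomial $\Phi$ such that, whenever $\Phi(X,w)\ne0$ and $\ell(X',w)=\ell(X,w)$, the configurations $X$ and $X'$ are congruent.*

We prove this in Appendices B.3–B.5.

### B.3 Trajectories and small graphs

**Lemma B.2.** *In a $k$-tree, let $S_0,\dots,S_r$ be sets of at most $k$ nodes each. For generic $w^0,\dots,w^{r-1}$, the vectors $p_s^t$ with $s\in S_t$ span a space of dimension $\min(n,\sum_t|S_t|)$.*

*Proof.* We use induction on $r$, the case $r=0$ being clear. The span equals $\operatorname{span}\{e_s:s\in S_0\}+M_0U$. Here $U$ does not depend on $w^0$, and by induction it has dimension $\min(n,\sum_{t\ge1}|S_t|)$.

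Put $j=\min(|S_0|,n-\dim U)$, and choose nodes $u_1,\dots,u_j$ whose coordinate vectors are independent modulo $U$. By Menger's theorem there are disjoint paths $P_i$, possibly trivial, from nodes $s_i\in S_0$ to $u_i$.

We have $e_{u_i}=\mathbf 1_{P_i}-\mathbf 1_{P_i\setminus u_i}$. By multilinearity of the exterior product, there is a choice of $Q_i\in\{P_i,P_i\setminus u_i\}$ for which the vectors $\mathbf 1_{Q_i}$ are independent modulo $U$. Each $Q_i$ is nonempty, so it contains $s_i$.

Give weight $-\tau$ to the edges of the paths $Q_i$, and weight zero to all other edges. As $\tau\to\infty$,

$$M_0^{-1}e_{s_i}\to \mathbf 1_{Q_i}/|Q_i|.$$

So for large $\tau$ the span has dimension at least $\dim U+j$. Generic weights attain the maximal rank, and the opposite inequality is trivial. ∎

For generic $(X,w)$, any $d+1$ or fewer independent vectors $p_s^t$ give affinely independent points $x_s^t$.

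Call a set of measurements *linearly complete* if no nonzero quadratic form $\Gamma$ on $\mathbf 1^\perp$ vanishes at all the corresponding vectors $b$. Equivalently, the matrices $bb^\top$ span all symmetric matrices with zero row sums. Every squared pairwise distance is then a linear combination of these measurements, with coefficients depending only on $w$.

We will use the following observation.

> $(*)$ Suppose $\Gamma(e_i-e_j)=0$ for all $i,j$ in a set $W$. Then $p\mapsto\Gamma(e_u-p)$ is affine on the affine hull of $\{e_i:i\in W\}$. If it vanishes on a set that affinely spans this hull, then $\Gamma(e_u-e_i)=0$ for all $i\in W$.

**Lemma B.3.** *Let $A$ be a $k$-tree with $n\le kT+1$ nodes, and let $w$ be generic.*

1. *The measurements are linearly complete.*
2. *Suppose $T\ge2$, the node $s$ lies in the initial clique, and the last added node is not adjacent to $s$. Then the measurements stay linearly complete after all $\ell_{sj}^{T-1}$ are removed.*

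*Proof.* We follow the construction of $A$. At each stage it suffices to find one suitable $w$. The initial clique is handled by the measurements at time $0$.

Suppose $u$ is added to a graph with $n'\le kT$ nodes. Keep the old weights generic, and give the new edges weight zero. The old measurements are unchanged, and the new vectors are $e_u-p_j^t$ for $j\in\mathcal N_u$ and $t<T$. By Lemma B.2 these $p_j^t$ span $\mathbb R^{n'}$. So $(*)$ proves part 1.

In part 2, we have $n'\le kT-1$ whenever $u$ is adjacent to $s$. Lemma B.2 then applies with $p_s^{T-1}$ omitted. ∎

### B.4 Stresses

Assume $n\ge d+1$, and let $J=\partial\ell/\partial X$, with $w$ held fixed. A *stress* is a vector $\omega$ in the left kernel of $J$. Equivalently, its *stress matrix*

$$\Omega=\sum_{ij\in E}\sum_{t<T}\omega_{ij}^t\,b_{ij}^t(b_{ij}^t)^\top$$

satisfies $\Omega X=0$. Consider the following two conditions.

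- **(C1)** $X$ affinely spans $\mathbb R^d$, and $\ker J$ consists of the trivial motions $XK+\mathbf 1c^\top$ with $K$ skew-symmetric.
- **(C2)** The common kernel of all stress matrices is spanned by $\mathbf 1$ and the columns of $X$.

When $kT=d$, we need a third condition. Define the force of a stress at node $s$ by

$$\lambda_s(\omega)=\sum_{j\in\mathcal N_s}\omega_{sj}^{T-1}\,(x_s^{T-1}-x_j^{T-1}).$$

- **(C3)** For each $k$-clique $S$, the $d$ points $x_s^t$ with $s\in S$ and $t<T$ span a hyperplane $H_S$. Moreover, $\lambda_s(\omega)$ is not parallel to $H_S$ for some $s\in S$ and some stress $\omega$.

**Specialization.** At a point satisfying (C1), the matrix $J$ has the largest possible rank. Cramer's rule then gives a basis of stresses whose entries are rational functions over $\mathbb Q$, defined at that point. In this basis, (C2) is the nonvanishing of a minor. The same holds for (C3) at a given clique, and for the existence of a stress with a given nonzero coordinate. To prove any one of these statements for all generic $(X,w)$, it therefore suffices to verify it at one point satisfying (C1).

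**Lemma B.4.** *Let $(k,T)$ be admissible with $k\le d+1$, and let $A$ be a $k$-tree with $n\ge d+1$ nodes. Every generic $(X,w)$ satisfies (C1) and (C2). If $kT=d$, it also satisfies (C3).*

*Proof.* We use induction on $n$.

**Base case: $n=d+1$.** Here $X$ is a simplex. Lemma B.3 gives (C1), and (C2) holds because $\mathbf 1$ and the columns of $X$ span $\mathbb R^n$.

Suppose $kT=d$, so that $T\ge2$. Fix a $k$-clique $S$ and build $A$ from it. There are two cases.

*Case 1: some node is attached to a clique other than $S$.* Take the last such node. All later nodes are attached to $S$, so we can move this node to the end of the construction. It is not adjacent to some $s\in S$.

Apply Lemma B.2 with one extra time step, taking $S_0=\dots=S_{T-1}=S$ and $S_T=\{s\}$. It shows that $H_S$ is a hyperplane and that $x_s^T\notin H_S$. Hence $x_j^{T-1}\notin H_S$ for some neighbor $j$ of $s$.

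By part 2 of Lemma B.3, $\ell_{sj}^{T-1}$ is a linear combination of the measurements that remain there. This identity is a stress with $\lambda_s=x_s^{T-1}-x_j^{T-1}$, which proves (C3) for $S$.

*Case 2: every added node is attached to $S$.* Now each node of $S$ is adjacent to all other nodes. We choose special weights, using the fact that weight $1$ on a matching swaps the points at matched nodes.

In each of the first $T-2$ updates, swap the points on $S$ with $k$ points that have not yet visited $S$. At time $T-2$, exactly $k+1$ points have not visited $S$.

For the last update, fix $s\in S$ and swap the points on $S\setminus\{s\}$ with $k-1$ unvisited points. Let $a,b$ be the nodes holding the other two unvisited points, and give the edges $sa,sb$ weight $-1$. Write $z_a=x_a^{T-2}-x_s^{T-2}$ and $z_b=x_b^{T-2}-x_s^{T-2}$. Node $s$ moves by $-z_a-z_b$, and the two edge vectors become $3z_a+z_b$ and $z_a+3z_b$.

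These measurements are linearly complete, for the following reasons.

- All distances from a point that visits $S$ by time $T-2$ are measured directly. So are the distances among the $k-1$ late arrivals.
- The values $\|z_a\|^2$, $\|z_b\|^2$ and $\|3z_a+z_b\|^2$ linearly determine the squared sides of the triangle on $s,a,b$ at time $T-2$.
- Each late arrival is measured against the three moved corners, which affinely span this triangle. So $(*)$ applies.

Thus (C1) holds. The identity

$$\ell_{sa}^{T-1}-\ell_{sb}^{T-1}=8\,(\ell_{sa}^{T-2}-\ell_{sb}^{T-2})$$

is a stress with $\lambda_s=2(z_b-z_a)$.

Exactly $d-1$ original points visit $S$, and one of them is $x_s^{T-2}$. Modulo the direction space of their affine hull, $z_a$ and $z_b$ form a basis. In this quotient, $H_S$ has direction $z_a+z_b$. So $\lambda_s$ is not parallel to $H_S$.

**Inductive step.** Add a node $v$, joined to a $k$-clique $S$, to a $k$-tree with at least $d+1$ nodes. Keep the old positions and weights generic. Denote the $kT$ old points $x_u^t$ by $y_\alpha$, where $\alpha=(u,t)$ with $u\in S$ and $t<T$.

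Place $v$ at a generic point $x$, and give its edges weight zero. The new measurements are $\|x-y_\alpha\|^2$. By Lemma B.2, the vectors $x-y_\alpha$ span $\mathbb R^d$.

A motion in $\ker J$ is trivial on the old nodes. After subtracting a trivial motion, only $v$ moves, and its velocity is orthogonal to every $x-y_\alpha$. This proves (C1).

Old stresses extend by zero. Their common kernel is $\operatorname{span}(\mathbf 1,X,e_v)$, which has dimension $d+2$. It remains to remove $e_v$ from this kernel and, when $kT=d$, to maintain (C3).

*The case $kT\ge d+1$.* The points $y_\alpha$ affinely span $\mathbb R^d$. Choose coefficients with $\sum\omega_\alpha=1$ and $\sum\omega_\alpha(x-y_\alpha)=0$. The differential of $\sum\omega_\alpha\ell_\alpha$ does not involve the velocity of $v$, and it vanishes on trivial motions. By (C1) for the old graph, it is a combination of old rows of $J$. Subtracting that combination gives a stress with $\Omega_{vv}=1$. This proves (C2).

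*The case $kT=d$: perturbation.* By (C3) for the old graph, choose $s\in S$ and a stress $\omega$ such that $\lambda=\lambda_s(\omega)$ satisfies $\langle\lambda,\nu\rangle\ne0$, where $\nu$ is normal to $H_S$.

Change the single weight $w_{vs}^{T-2}$ to $\varepsilon$. For small $\varepsilon$, condition (C1) persists, so $\omega$ extends to a smooth family of stresses $\omega(\varepsilon)$. Its coordinates on the new measurements have the form $\varepsilon c_\alpha+O(\varepsilon^2)$.

The $v$-th entry of a measurement vector $b$ is:

- $1+O(\varepsilon)$ for the new measurements;
- $\varepsilon$ for $b_{sj}^{T-1}$, where $sj$ is an old edge;
- zero otherwise.

The first-order term in row $v$ of $\Omega(\varepsilon)X=0$ therefore gives

$$\sum_\alpha c_\alpha(x-y_\alpha)=-\lambda. \tag{1}$$

The numbers $\langle x-y_\alpha,\nu\rangle$ are all equal. Pairing (1) with $\nu$ shows that $\sum c_\alpha\ne0$. The same list of entries gives

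$$\Omega(\varepsilon)_{vv}=\varepsilon\sum_\alpha c_\alpha+O(\varepsilon^2). \tag{2}$$

*The case $kT=d$: proof of (C2).* At $\varepsilon=0$, we added $d$ measurements and raised the rank of $J$ by $d$. So all stresses at $\varepsilon=0$ are old stresses.

Stack the matrices of a smooth basis of stresses into a matrix $\Sigma(\varepsilon)$. Then $\ker\Sigma(0)=\operatorname{span}(\mathbf 1,X,e_v)$. Let $Z$ be a complement of this kernel.

Suppose $\dim\ker\Sigma(\varepsilon)\ge d+2$ for arbitrarily small $\varepsilon\ne0$. By a dimension count, this kernel contains a nonzero vector of $Z\oplus\mathbb Re_v$. The map $\Sigma(\varepsilon)$ is uniformly injective on $Z$, and $\Sigma(\varepsilon)e_v=O(\varepsilon)$. So the vector can be scaled to $e_v+z$ with $z=O(\varepsilon)$. Since $\Omega(\varepsilon)e_v=O(\varepsilon)$, we get

$$0=e_v^\top\Omega(\varepsilon)(e_v+z)=\Omega(\varepsilon)_{vv}+O(\varepsilon^2).$$

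This contradicts (2), and (C2) follows.

*The case $kT=d$: proof of (C3).* For old cliques, (C3) holds at $\varepsilon=0$. Each new clique has the form $S'=(S\setminus\{r\})\cup\{v\}$ with $r\in S$.

Put $\beta=(r,T-1)$, and let $P\subset H_S$ be the affine hull of the points $y_\alpha$ with $\alpha\ne\beta$. The vector $\lambda$ is not parallel to $P$. If $c_\beta=0$, equation (1) would put $x$ in the hyperplane $P+\mathbb R\lambda$. This hyperplane depends only on the old graph, so we may choose $x$ outside it. By specialization, at generic $(X,w)$ some stress has $\omega_{vr}^{T-1}\ne0$.

Now work at generic $(X,w)$. The $d+1$ points $x_v^0$ and $x_u^t$, for $u\in S$ and $t<T$, are affinely independent, because this was true at $\varepsilon=0$. Let $H$ be the hyperplane through all of them except $x_r^{T-1}$.

Node $v$ has neighbors only in $S$, so induction on $t$ gives $x_v^t\in H$ for all $t<T$. By Lemma B.2, it follows that $H_{S'}=H$. In the sum

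$$\lambda_v(\omega)=\sum_{u\in S}\omega_{vu}^{T-1}(x_v^{T-1}-x_u^{T-1}),$$

every term is parallel to $H$ except the term $u=r$. This proves (C3) for $S'$. ∎

### B.5 Proof of Proposition B.1

The complete graph is immediate, so assume that $A$ has a spanning $k$-tree. Setting all weights outside it to zero shows that linear completeness, (C1) and (C2) pass from the $k$-tree to $A$.

Let $(X,w)$ be generic, and suppose $\ell(X',w)=\ell(X,w)$. If $n\le d$, Lemma B.3 gives congruence. Otherwise (C1) and (C2) hold, and we use Connelly's argument.

Let $\mu(X,w)=(\ell(X,w),w)$. The Zariski closure of the image of $\mu$ is irreducible and defined over $\mathbb Q$. By genericity, $\mu(X,w)$ is a smooth point of it, and $d\mu(X,w)$ maps onto the tangent space. That tangent space also contains the image of $d\mu(X',w)$. Taking vectors whose $w$-component is zero gives

$$\operatorname{im}J(X',w)\subseteq\operatorname{im}J(X,w).$$

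So every stress of $X$ is a stress of $X'$. By (C2), $X'=XB+\mathbf 1c^\top$ for some $B$ and $c$.

Equality of the measurements now says that $z^\top(BB^\top-I)z=0$ for every $z=X^\top b_{ij}^t$. Thus $X(BB^\top-I)\in\ker J$. By (C1), the symmetric matrix $BB^\top-I$ is skew-symmetric, and hence zero. So $X'$ is congruent to $X$.

By quantifier elimination, the set of $(X,w)$ where this uniqueness fails is described by signs of finitely many nonzero rational polynomials. Let $\Phi$ be their product. A failure with $\Phi\ne0$ would give an open set of failures, which would contain a generic point. ∎

### B.6 Proof of Theorem 4.1

This also proves sufficiency in Theorem 3.2.

**Powers contain $k$-trees.** Let $A$ be connected. If $n\le k$, then $A^k$ is complete. Otherwise, order the nodes so that every initial segment is connected. The first $k$ nodes form a clique in $A^k$.

We build a spanning $k$-tree while assigning to each node $v$ a clique $(u_0,\dots,u_{k-1})$ with $\operatorname{dist}_A(v,u_i)\le i$. For each initial node $v$, list the first $k$ nodes by their distance from $v$. A later node $v'$ has an earlier neighbor $v$. Join $v'$ to the clique of $v$, and assign it the clique $(v',u_0,\dots,u_{k-2})$. All added edges lie in $A^k$.

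If $k>d+1$, use the subgraph $A^{d+1}$ for this step. In all cases, Proposition B.1 applies to $A^k$. From now on, $A$ denotes this power graph.

**The output records all lengths.** The case $n\le2$ is immediate. For $n\ge3$, the edge lengths are distinct and the numbers $a_i$ are distinct, outside the zero set of a nonzero rational polynomial. Take $X$ outside this set, and suppose $(A',X')$ has the same output.

The sums $\sum_i a_i^p$ determine the number of nodes and the multiset of the $a_i$. Relabel so that $a_i'=a_i$. Inverting a Vandermonde matrix gives $h_i'^T=h_i^T$ for every $i$.

The power sums in $h_i^1$ then determine the multiset of lengths at node $i$. The length of an edge $ij$ occurs only at $i$ and $j$, so $ij$ is also an edge of $A'$, with the same length. The degrees agree, so $A'=A$. A second Vandermonde inversion recovers all $\ell_{ij}^t$.

The two inputs therefore have the same lengths and the same weights $w(X)$. It remains to arrange that $\Phi(X,w(X))\ne0$.

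**Polynomial weights.** Let $\theta$ collect the coefficients of polynomials $\psi_t$ of degree less than $N^2$. Then $\Phi(X,w(X,\theta))$ is a rational polynomial in $(X,\theta)$.

This polynomial is nonzero. Indeed, at generic $(X,w)$ the lengths at each time are distinct, so interpolation gives $\theta$ with $w(X,\theta)=w$.

There are finitely many graphs with at most $N$ nodes. We can therefore choose a rational $\theta$ for which all the resulting polynomials in $X$ are nonzero. None of them vanishes at a generic $X$, which proves part 1.

**Gaussian weights.** We use the following form of the theorem of Ax (1971). If entire functions $f_1,\dots,f_r$ on $\mathbb C^q$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+\operatorname{rank}(\partial f_i/\partial z_j).$$

We prove by induction on $t$ that the entries of $X,w^0(X),\dots,w^t(X)$ are algebraically independent functions. Assume this for the weights before time $t$.

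First, the entries of $X,\ell^0,\dots,\ell^t$ are linearly independent modulo constants. By the induction hypothesis, a linear relation among them is a polynomial identity in free variables $X,w^0,\dots,w^{t-1}$. The lengths are homogeneous quadratics in $X$, so it suffices to rule out a relation $\sum_{\tau,e}c_e^\tau\ell_e^\tau=0$.

Take the largest $\tau$ with $c^\tau\ne0$. We have $\tau\ge1$, since the original squared edge lengths are linearly independent. Set all entries of $w^{\tau-1}$ equal to $u$, and set all earlier weights to zero. The coefficient of $u^2$ gives $L\,L(c^\tau)\,L=0$, where $L$ is the unweighted Laplacian. The graph is connected, so $L$ has range $\mathbf 1^\perp$. This forces $c^\tau=0$, a contradiction.

Now apply Ax's theorem to the entries of $X,-\ell^0,\dots,-\ell^t$. The transcendence degree is at least $2nd+(t+1)|E|$. The field is generated by exactly that many functions: the entries of $X$, their exponentials, and the entries of $w^0,\dots,w^t$. These generators are therefore algebraically independent, which completes the induction.

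It follows that $\Phi(X,w(X))$ is a nonzero real-analytic function. Its zero set has measure zero, which proves part 2. ∎

### B.7 Proof of Theorem 5.1

Label the center $0$. All positions computed by the network have norm at most $R=(1+2\Lambda m)^d$. Partition $[-R,R]^d$ into $q^d$ equal cubes, where $q=\lfloor2^{m/(2d^2)}\rfloor$. Each cube has diameter $\delta=2R\sqrt d/q$.

The *type* of $X$ is the list of cubes containing $x_0^1,\dots,x_0^{d-1}$. There are at most $2^{m/2}$ types.

**Many reflections have the same type.** For each type $\tau$, fix a hyperplane $H_\tau$ through the origin and the centers of its cubes. For a set $I$ of leaves, let $X_I$ be obtained by reflecting those leaves in $H_\tau$. These $2^m$ maps form a group and preserve the distribution of $X$.

Let $B_\tau$ be the event that $X$ has type $\tau$ and that $X_I$ has type $\tau$ for at most $2^d$ sets $I$. For every $X$, at most $2^d$ sets $I$ satisfy $X_I\in B_\tau$. Averaging over $I$ gives $\Pr(B_\tau)\le2^{d-m}$.

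So with probability at least $1-2^{d-m/2}$, more than $2^d$ sets $I$ preserve the type $\tau$ of $X$.

**One of them changes the shape.** By a union bound, with probability $1-O(1/m)$ both of the following hold.

- The norms of any two leaves differ by at least $m^{-3}$.
- Each leaf is at distance at least $m^{-d-1}$ from the linear span of any $d-1$ others.

Any $d$ leaves then have determinant at least $m^{-d(d+1)}$ in absolute value. Hence at most $d-1$ leaves lie within $\eta=m^{-d(d+1)}/(2d)$ of $H_\tau$.

At most $2^d$ sets $I$ contain all or none of the remaining leaves. We can therefore choose $X'=X_I$ of type $\tau$, with leaves $i\in I$ and $j\notin I$ that are both farther than $\eta$ from $H_\tau$. The squared distance between these two leaves changes by more than $4\eta^2$, so their distance changes by more than $\eta^2$.

The edge lengths are unchanged and are $m^{-3}$-separated. So any isomorphism bringing $X'$ within $m^{-3}/4$ of $X$ must fix every label. It then leaves $i$ or $j$ at distance more than $\eta^2/2$ from its position in $X$. This proves part 1.

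**The features are close.** For a leaf $j$, let $\rho_j$ be the reflection in $H_\tau$ if $j\in I$, and the identity otherwise. Since $X$ and $X'$ have the same type, and $\rho_j$ fixes the cube centers,

$$\|x_0'^t-\rho_jx_0^t\|\le\delta\qquad(t\le d-1).$$

Let $\Delta_t$ be the maximum of $\delta$, of $\|h_i'^t-h_i^t\|$ over all nodes, and of $\|x_j'^t-\rho_jx_j^t\|$ over all leaves. Then $\Delta_0=\delta$.

For $t\le d-1$, the edge vector $x_j'^t-x_0'^t$ is within $2\Delta_t$ of $\rho_j(x_j^t-x_0^t)$. The squared edge lengths therefore differ by at most $8R\Delta_t$. The Lipschitz bounds and the update rules give

$$\Delta_{t+1}\le(\Lambda mR)^{O(1)}\Delta_t.$$

After $d$ layers, $\Delta_d\le(\Lambda m)^C\,2^{-m/(2d^2)}$, which proves part 2. ∎
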